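# A Short Proof of the Dimension-free Complexity Bound for High-order Nonconvex Finite-sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou & Gu (2022) proved that a stochastic $p$-th order method finds an $\epsilon$-stationary point of an average of $n$ nonconvex functions with $O(n^{(2p-1)/(2p)}/\epsilon^{(p+1)/p})$ oracle calls, up to a logarithmic confidence factor, in any dimension and with batches as small as one. Their proof and the later analysis of Wu et al. (2026) expand the objective at every iterate, bound the errors of $p$ derivative estimators separately, and recombine these bounds through binomial sums. We show that all three steps can be removed. A single Lipschitz estimate for the gradient of a Taylor remainder controls both the sampling noise and the bias of the whole model. This gives a short, self-contained proof of the theorem for the original algorithm and all its batch sizes. A few more lines give the logarithm-free, constant-probability upper bound of Wu et al., without their function values or verification stage.

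## 1. Introduction

Consider the finite-sum problem

$$\min_{\mathbf{x}\in\mathbb{R}^d} f(\mathbf{x}) := \frac1n\sum_{i=1}^n f_i(\mathbf{x}), \tag{1.1}$$

whose components have Lipschitz $p$-th derivatives and need not be convex. The task is to find an $\epsilon$-stationary point, meaning a point with $\|\nabla f(\mathbf{x})\|\le\epsilon$, while querying the components as few times as possible. The optimal dependence on $n$ and $\epsilon$ is $n^{(2p-1)/(2p)}/\epsilon^{(p+1)/p}$. We know of two proofs of the upper bound for general $p$:

- *Order-by-order analysis.* Zhou & Gu (2022, Theorem 5.8) obtained the rate with their two-point Taylor expansion estimator (TP-TE). They expand $f$ at the current iterate and express descent and stationarity through the errors of the $p$ estimated derivatives. They bound these errors one at a time, using a double Taylor expansion for the gradient.
- *Taylor remainders for the gradient, order-by-order analysis for the step.* Wu et al. (2026) observed that the TP-TE gradient estimator is a recursion on Taylor remainders, which shortens its analysis. Their treatment of the step still expands $f$ at the current iterate and sums $p$ error terms. By verifying each epoch with exact function values, they also remove a logarithm, for a modified algorithm with batch size $64\lceil\sqrt n\rceil$.

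Both proofs spend much of their effort on the individual derivative errors. This raises a question:

*Can the bound be proved without estimating the derivative errors order by order?*

We show that it can. Write $f=P+R$, where $P$ is the Taylor polynomial at the last point where all components were queried. Up to an affine function, the model built by TP-TE is exactly $P$. So $P$ cancels when we compare the gradient of the model with the gradient of $f$, and what remains is a sum of increments of gradients of remainders. One Lipschitz estimate bounds every increment. Table 1 compares the ingredients of the proofs.

*Table 1.* Ingredients of proofs of the $n^{(2p-1)/(2p)}/\epsilon^{(p+1)/p}$ rate.

| Proof | Expands $f$ at every iterate? | One error bound per order? | Verifies with function values? | Probabilistic tool | Covers batch size 1? |
|---|---|---|---|---|---|
| Zhou & Gu (2022) | yes | yes | no | vector Azuma inequality | yes |
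| Wu et al. (2026), no logarithm | yes | yes | yes | variance and maximal inequality | no |
| **Theorem 5.3** | **no** | **no** | no | vector Azuma inequality | yes |
| **Theorem 5.5**, no logarithm | **no** | **no** | no | variance | yes |

**Notation** We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a tensor viewed as a multilinear form. For a symmetric tensor $\mathbf J$, the tensor $\langle\mathbf J,\mathbf h^{\otimes k}\rangle$ is obtained by inserting $\mathbf h$ into $k$ of its arguments. Given functions $g_1,\dots,g_n$ and a multiset $\mathcal S$ of indices from $[n]=\{1,\dots,n\}$, we write $g$ for their average over $[n]$ and $g_{\mathcal S}$ for their average over $\mathcal S$.

## 2. Related Work

**High-order finite-sum optimization** Regularized Taylor methods were analyzed by Nesterov & Polyak (2006) for $p=2$ and by Birgin et al. (2017) for general $p$. Zhou et al. (2018) and Shen et al. (2019) gave variance-reduced second-order methods whose bounds depend logarithmically on $d$, and Zhou & Gu (2022) removed this dependence for every $p$. TP-TE builds on the recursive estimators of Nguyen et al. (2017) and Fang et al. (2018).

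The closest work is Wu et al. (2026), who also proved a matching lower bound for $p\ge2$, improving on Emmenegger et al. (2022). The recursion (5.2) and the remainder estimate in Lemma 3.4 appear there in essentially the same form, as equations (20)–(21) and Lemma A.1. Our contribution is to apply that estimate to the model as well, through (5.1). This replaces the order-by-order arguments in their Lemma A.3 and in Lemmas 4.1, 4.2 and 5.2 of Zhou & Gu (2022).

**Surrogate models** The principle that only the difference between an objective and a known surrogate needs to be smooth is familiar from Mairal (2013) and Woodworth et al. (2023). Chayti et al. (2024) use related helper functions for cubic Newton methods. Measuring a model by its worst gradient error on a trust region is standard in derivative-free optimization (Conn et al., 2009). We bring these two viewpoints to TP-TE.

**Probabilistic tools** Like Zhou & Gu (2022), we use the martingale inequality of Pinelis (1994). Returning a random iterate, as in Theorem 5.5, is a standard device (Ghadimi & Lan, 2013).

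## 3. Preliminaries and Assumptions

We keep the setting of Zhou & Gu (2022). Fix an integer $p\ge1$ and numbers $L_p,\Delta_f,\epsilon>0$.

**Definition 3.1.** One call to the *incremental high-order oracle* (IHO) at $(\mathbf x,i)$ returns $\nabla f_i(\mathbf x),\dots,\nabla^pf_i(\mathbf x)$.

**Assumption 3.2.** Each $f_i$ is $p$ times differentiable, and $\|\nabla^pf_i(\mathbf x)-\nabla^pf_i(\mathbf y)\|\le L_p\|\mathbf x-\mathbf y\|$ for all $\mathbf x,\mathbf y$.

**Assumption 3.3.** The starting point satisfies $f(\mathbf x_0)-\inf f\le\Delta_f$.

Given a reference point $\widetilde{\mathbf x}$, split each component into a polynomial and a remainder:

$$P_i(\mathbf x):=\sum_{j=1}^p\frac1{j!}\langle\nabla^jf_i(\widetilde{\mathbf x}),(\mathbf x-\widetilde{\mathbf x})^{\otimes j}\rangle,\qquad R_i:=f_i-P_i. \tag{3.1}$$

The Lipschitz assumption enters our analysis only through the next lemma.

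**Lemma 3.4.** *Under Assumption 3.2, each $\nabla R_i$, and hence $\nabla R$, is $L_p\rho^{p-1}$-Lipschitz on the closed ball of radius $\rho$ around $\widetilde{\mathbf x}$.*

The proof is in Appendix A.

## 4. Warm-up: One Step with an Inexact Model

We first recall the outer loop and analyze one of its steps.

> **Algorithm 1** Outer loop (Zhou & Gu, 2022, Algorithm 1)
>
> **Input:** regularization $M>0$, radius $r>0$, horizon $T>0$.
>
> For $t=0,\dots,\lceil T\rceil-1$:
>
> 1. Obtain $\mathbf J_t^{(1)},\dots,\mathbf J_t^{(p)}$ from Algorithm 2, and let $q_t(\mathbf h):=\sum_{j=1}^p\frac1{j!}\langle\mathbf J_t^{(j)},\mathbf h^{\otimes j}\rangle$.
> 2. Let $\mathbf h_t$ minimize $q_t(\mathbf h)+\frac M{(p+1)!}\|\mathbf h\|^{p+1}$ over $\|\mathbf h\|\le r$, and set $\mathbf x_{t+1}=\mathbf x_t+\mathbf h_t$.
> 3. If $\|\mathbf h_t\|<r$, return $\mathbf x_{t+1}$.

Ties are broken by a fixed measurable rule. For the analysis, we define the iterates for all $t\ge0$ by repeating steps 1 and 2 forever. The algorithm follows this sequence until it stops.

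We measure the quality of the model by one number,

$$\eta_t:=\max_{\|\mathbf h\|\le r}\|\nabla q_t(\mathbf h)-\nabla f(\mathbf x_t+\mathbf h)\|.$$

**Lemma 4.1.** *For every $t$,*

$$f(\mathbf x_t)-f(\mathbf x_{t+1})\ge\frac M{(p+1)!}\|\mathbf h_t\|^{p+1}-\eta_tr. \tag{4.1}$$

*If $\|\mathbf h_t\|<r$, then also*

$$\|\nabla f(\mathbf x_{t+1})\|\le\frac{Mr^p}{p!}+\eta_t. \tag{4.2}$$

*Proof.* The function $\mathbf h\mapsto f(\mathbf x_t+\mathbf h)-f(\mathbf x_t)-q_t(\mathbf h)$ vanishes at $\mathbf 0$ and is $\eta_t$-Lipschitz on the ball, so it is at most $\eta_tr$ at $\mathbf h_t$. Comparing $\mathbf h_t$ with $\mathbf 0$ in step 2 gives $q_t(\mathbf h_t)\le-M\|\mathbf h_t\|^{p+1}/(p+1)!$. This proves (4.1).

At an interior minimizer, the gradients of $q_t$ and of the regularizer cancel. Thus $\|\nabla q_t(\mathbf h_t)\|=M\|\mathbf h_t\|^p/p!$, which gives (4.2). □

**Difference from earlier one-step lemmas** Lemma 4.1 uses only that $f$ is continuously differentiable. It involves no Taylor expansion of $f$ and no relation between $M$ and $L_p$, and it never compares $\mathbf J_t^{(j)}$ with $\nabla^jf(\mathbf x_t)$ for $j\ge2$.

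## 5. Analysis of the Two-point Estimator

It remains to bound $\eta_t$. We state the estimator in its original form.

> **Algorithm 2** TP-TE (Zhou & Gu, 2022, Algorithm 3)
>
> **Input:** epoch length $m$, batch size $B$.
>
> If $m$ divides $t$, set $\widetilde{\mathbf x}=\mathbf x_t$ and $\mathbf J_t^{(j)}=\nabla^jf(\mathbf x_t)$ for $1\le j\le p$.
>
> Otherwise, draw a multiset $\mathcal S_t$ of $B$ independent uniform indices from $[n]$, and set
>
> $$\mathbf H_t^{(s)}=\sum_{k=0}^{p-1-s}\frac1{k!}\langle\nabla^{s+k+1}(f-f_{\mathcal S_t})(\widetilde{\mathbf x}),(\mathbf x_{t-1}-\widetilde{\mathbf x})^{\otimes k}\rangle\qquad(1\le s<p),$$
>
> $$\mathbf J_t^{(1)}=\mathbf J_{t-1}^{(1)}+\nabla f_{\mathcal S_t}(\mathbf x_t)-\nabla f_{\mathcal S_t}(\mathbf x_{t-1})+\sum_{s=1}^{p-1}\frac1{s!}\langle\mathbf H_t^{(s)},(\mathbf x_t-\mathbf x_{t-1})^{\otimes s}\rangle,$$
>
> $$\mathbf J_t^{(j)}=\sum_{k=0}^{p-j}\frac1{k!}\langle\nabla^{j+k}f(\widetilde{\mathbf x}),(\mathbf x_t-\widetilde{\mathbf x})^{\otimes k}\rangle\qquad(2\le j\le p).$$

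### 5.1. High-probability Bound

Let $\mathbf e_t:=\mathbf J_t^{(1)}-\nabla f(\mathbf x_t)$, and take $P_i,R_i$ at the reference point of iteration $t$. The next lemma expresses the errors through the remainders alone.

**Lemma 5.1.** *For every $t$ and $\mathbf h$,*

$$\nabla q_t(\mathbf h)-\nabla f(\mathbf x_t+\mathbf h)=\mathbf e_t+\nabla R(\mathbf x_t)-\nabla R(\mathbf x_t+\mathbf h). \tag{5.1}$$

*If $m$ divides $t$, then $\mathbf e_t=\mathbf 0$. Otherwise,*

$$\mathbf e_t-\mathbf e_{t-1}=\nabla(R_{\mathcal S_t}-R)(\mathbf x_t)-\nabla(R_{\mathcal S_t}-R)(\mathbf x_{t-1}). \tag{5.2}$$

*Proof.* Differentiating (3.1) shows that $\mathbf J_t^{(j)}=\nabla^jP(\mathbf x_t)$ for $j\ge2$, and that $\mathbf H_t^{(s)}=\nabla^{s+1}(P-P_{\mathcal S_t})(\mathbf x_{t-1})$. Every polynomial $Q$ of degree at most $p$ satisfies

$$\sum_{s=1}^{p-1}\frac1{s!}\langle\nabla^{s+1}Q(\mathbf x),\mathbf h^{\otimes s}\rangle=\nabla Q(\mathbf x+\mathbf h)-\nabla Q(\mathbf x).$$

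Taking $Q=P$ gives $\nabla q_t(\mathbf h)=\mathbf J_t^{(1)}+\nabla P(\mathbf x_t+\mathbf h)-\nabla P(\mathbf x_t)$. This is (5.1), because $P=f-R$.

Taking $Q=P-P_{\mathcal S_t}$ shows that $\mathbf J_t^{(1)}-\mathbf J_{t-1}^{(1)}$ is the increment of $\nabla(f_{\mathcal S_t}+P-P_{\mathcal S_t})$ from $\mathbf x_{t-1}$ to $\mathbf x_t$. This is (5.2), because $f_{\mathcal S_t}+P-P_{\mathcal S_t}=f+R_{\mathcal S_t}-R$. □

The model error is therefore a martingale plus one more increment of $\nabla R$. Lemma 3.4 bounds all the increments, which leads to the following estimate.

**Lemma 5.2.** *Let Assumption 3.2 hold, and let $m\ge\sqrt n$, $mB\ge n$ and $\kappa\ge1$. For each $t$, the inequality*

$$\eta_t\le\frac{4\kappa L_p(mr)^p}{\sqrt n}$$

*fails with probability at most $2e^{-\kappa^2}$. It always holds for $t=0$.*

Lemmas 4.1 and 5.2 give the main theorem. The remaining proofs are in Appendix B.

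**Theorem 5.3** (Zhou & Gu, 2022, Theorem 5.8)**.** *Let Assumptions 3.2 and 3.3 hold. Let $\delta\in(0,1)$ and $\kappa=\sqrt{\log(4/\delta)}$. For any integer $m$ with $\sqrt n\le m\le n$, set*

$$B=\Big\lceil\frac nm\Big\rceil,\quad M=8(p+1)!\,\frac{\kappa L_pm^p}{\sqrt n},\quad r=\frac1m\bigg(\frac{\sqrt n\,\epsilon}{(8p+12)\kappa L_p}\bigg)^{1/p},\quad T=\frac{4(p+1)!\,\Delta_f}{Mr^{p+1}}. \tag{5.3}$$

*With probability at least $1-T\delta$, Algorithm 1 stops within $\lceil T\rceil$ iterations and returns an $\epsilon$-stationary point. It makes at most*

$$n+g(p)\log^{1/(2p)}(4/\delta)\,\frac{\Delta_fL_p^{1/p}n^{(2p-1)/(2p)}}{\epsilon^{(p+1)/p}}$$

*IHO calls, where $g(p)=16(2p+3)(8p+12)^{1/p}$. If $T\ge m$, the additive term $n$ can be omitted.*

*Remark* 5.4. The parameters (5.3) are those of the original theorem, with $g_1(p)=8(p+1)!$ and $g_2(p)=(8p+12)^{-1/p}$. Every choice of $m\ge p\sqrt n$ and batch size $B=n/m$ is covered, including $B=1$. We have only made the rounding explicit. The original count charges for $T/m$ full passes, which presumes $T\ge m$. Without such a condition the term $n$ is needed, since the first iteration costs $n$ calls however small $\Delta_f$ is.

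### 5.2. Constant-probability Bound without the Logarithm

This subsection is not needed for Theorem 5.3. It shows that the same argument also simplifies the upper bound in Theorem 3.2 of Wu et al. (2026), under their weaker smoothness assumption.

**Theorem 5.5.** *Let Assumption 3.3 hold. Suppose that the $f_i$ are $p$ times differentiable and that*

$$\frac1n\sum_{i=1}^n\|\nabla^pf_i(\mathbf x)-\nabla^pf_i(\mathbf y)\|^2\le L_p^2\|\mathbf x-\mathbf y\|^2\quad\text{for all }\mathbf x,\mathbf y. \tag{5.4}$$

*Take an integer $\sqrt n\le m\le n$ and the parameters (5.3) with $\kappa=48$. Run steps 1 and 2 of Algorithm 1 for $K=\lceil\kappa T\rceil$ iterations, and return one of $\mathbf x_1,\dots,\mathbf x_K$ uniformly at random. The output is $\epsilon$-stationary with probability at least $31/32$. The number of IHO calls is*

$$O\bigg(n+\frac{\Delta_fL_p^{1/p}n^{(2p-1)/(2p)}}{\epsilon^{(p+1)/p}}\bigg),$$

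*with a constant depending only on $p$.*

*Remark* 5.6. The complexity and success probability match those of Wu et al. (2026), whose lower bound shows that the complexity is optimal for $p\ge2$. Theorem 5.5 needs no function values and allows $B=1$. Their verification stage also gives confidence $1-\delta$ at an additive cost of $O(n\log(1/\delta))$, a refinement that we do not reprove.

## 6. Conclusion

We proved the dimension-free bound for TP-TE by comparing the gradient of the model directly with the gradient of the objective. The Taylor polynomial cancels in this comparison, so one Lipschitz estimate on the remainders replaces the analysis of $p$ separate derivative errors. The same comparison gives the optimal constant-probability bound from derivatives alone.

## A. Proof of Lemma 3.4

Since $\nabla^pP_i$ is constant, $\nabla^pR_i$ is $L_p$-Lipschitz. Suppose that $2\le j\le p$ and that $\nabla^jR_i$ is $C$-Lipschitz on the ball. It vanishes at $\widetilde{\mathbf x}$, so its norm on the ball is at most $C\rho$. By the mean value inequality, $\nabla^{j-1}R_i$ is $C\rho$-Lipschitz there. Applying this for $j=p,\dots,2$ proves the lemma. □

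## B. Proofs of the Results in Section 5

We use the vector form of Azuma's inequality. For completeness we include a proof, based on Pinelis's hyperbolic cosine potential, for which we claim no novelty.

**Lemma B.1** (Pinelis, 1994, Theorem 3.5)**.** *If $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N\in\mathbb R^d$ are martingale differences with $\|\boldsymbol\xi_k\|\le c$, then for all $\lambda>0$,*

$$\mathbb P\Big(\Big\|\sum_{k}\boldsymbol\xi_k\Big\|>\lambda\Big)\le2e^{-\lambda^2/(2Nc^2)}.$$

*Proof.* Fix $\mathbf x$, and let $\boldsymbol\xi$ have mean zero and norm at most $c$. Then $\|\mathbf x+\boldsymbol\xi\|^2\le U:=\|\mathbf x\|^2+c^2+2\langle\mathbf x,\boldsymbol\xi\rangle$. The variable $U$ lies between $(\|\mathbf x\|-c)^2$ and $(\|\mathbf x\|+c)^2$, and its mean is their midpoint. Since $\cosh\sqrt u=\sum_ku^k/(2k)!$ is increasing and convex for $u\ge0$,

$$\mathbb E\cosh\|\mathbf x+\boldsymbol\xi\|\le\tfrac12\cosh(\|\mathbf x\|-c)+\tfrac12\cosh(\|\mathbf x\|+c)=\cosh\|\mathbf x\|\cosh c.$$

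Apply this conditionally to each $\theta\boldsymbol\xi_k$, where $\theta=\lambda/(Nc^2)$. We get $\mathbb E\cosh\|\theta\sum_k\boldsymbol\xi_k\|\le\cosh^N(\theta c)\le e^{N\theta^2c^2/2}$. Markov's inequality and $\cosh(\theta\lambda)\ge e^{\theta\lambda}/2$ finish the proof. □

### B.1. Proof of Lemma 5.2

Put

$$\sigma:=L_pm^{p-1}r^p,\qquad\nu:=\frac{m\sigma}{\sqrt n}=\frac{L_p(mr)^p}{\sqrt n}.$$

The conditions on $m$ and $B$ give $\sigma\le\nu$ and $m\sigma^2/B\le\nu^2$.

Let $t_0=m\lfloor t/m\rfloor$, so that $\widetilde{\mathbf x}=\mathbf x_{t_0}$. Every step has length at most $r$. Hence the iterates $\mathbf x_{t_0},\dots,\mathbf x_t$ and all points $\mathbf x_t+\mathbf h$ with $\|\mathbf h\|\le r$ lie within distance $mr$ of $\widetilde{\mathbf x}$. By Lemma 3.4, $\nabla R$ and each $\nabla R_i$ change by at most $\sigma$ between points of this ball at distance at most $r$. Lemma 5.1 now gives

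$$\eta_t\le\|\mathbf e_t\|+\sigma,\qquad\mathbf e_t=\sum_{s=t_0+1}^t\sum_{i\in\mathcal S_s}\frac{\nabla(R_i-R)(\mathbf x_s)-\nabla(R_i-R)(\mathbf x_{s-1})}B. \tag{B.1}$$

If $t=t_0$, then $\eta_t\le\nu$ and we are done. Otherwise, list the summands in the order in which their indices are drawn. They are martingale differences, because $\widetilde{\mathbf x}$, $\mathbf x_{s-1}$ and $\mathbf x_s$ are determined before $\mathcal S_s$ is drawn. There are $N\le mB$ of them, each of norm at most $c=2\sigma/B$, so $Nc^2\le4\nu^2$. By Lemma B.1,

$$\mathbb P(\eta_t>4\kappa\nu)\le\mathbb P(\|\mathbf e_t\|>3\kappa\nu)\le2e^{-9\kappa^2/8}\le2e^{-\kappa^2}.\qquad\square$$

### B.2. Proof of Theorem 5.3

Let $\eta:=\epsilon/(2p+3)$. The choices (5.3) say that

$$\frac{4\kappa L_p(mr)^p}{\sqrt n}=\eta,\qquad\frac{Mr^p}{(p+1)!}=2\eta,\qquad T=\frac{2\Delta_f}{\eta r}. \tag{B.2}$$

We have $\kappa\ge1$ and $2e^{-\kappa^2}\le\delta$. By Lemma 5.2 and a union bound over $1\le t<T$, with probability at least $1-T\delta$ we have $\eta_t\le\eta$ for all $0\le t<T$. Assume this event.

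An iteration that does not stop has $\|\mathbf h_t\|=r$, so by (4.1) it lowers $f$ by at least $2\eta r-\eta r=\eta r$. The algorithm can perform at most $\Delta_f/(\eta r)=T/2<\lceil T\rceil$ such iterations, so it stops. By (4.2), the gradient at its output has norm at most $2(p+1)\eta+\eta=\epsilon$.

Iteration $0$ costs $n$ calls. After it there are at most $T/m$ full passes, of $n$ calls each. There are also at most $T$ other iterations, each making $3B\le6n/m$ calls, at $\mathbf x_t$, $\mathbf x_{t-1}$ and $\widetilde{\mathbf x}$. The total is at most $n+7nT/m$, which is at most $8nT/m$ when $T\ge m$. Finally,

$$\frac{8nT}m=\frac{16n\Delta_f}{\eta\,mr}=g(p)\,\kappa^{1/p}\,\frac{\Delta_fL_p^{1/p}n^{(2p-1)/(2p)}}{\epsilon^{(p+1)/p}}. \tag{B.3}$$

This proves the theorem. □

### B.3. Proof of Theorem 5.5

The mean value inequality holds in any normed space. So the argument of Appendix A applies to the tuples $(\nabla^jR_i)_{i\in[n]}$ with the norm $(\frac1n\sum_i\|\cdot\|^2)^{1/2}$, starting from (5.4). The increments of $\nabla R_i$ in Appendix B.1 therefore have mean square at most $\sigma^2$ over $i$. By Jensen's inequality, those of $\nabla R$ have norm at most $\sigma$.

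Thus (B.1) still holds, and its summands are martingale differences with second moment at most $\sigma^2/B^2$. By orthogonality, $\mathbb E\|\mathbf e_t\|^2\le m\sigma^2/B\le\nu^2$. With $\eta$ as in (B.2), this gives $\mathbb E\eta_t\le2\nu=\eta/(2\kappa)$.

We claim that for every $t$,

$$\eta r\cdot\mathbf 1\{\|\nabla f(\mathbf x_{t+1})\|>\epsilon\}\le\big[f(\mathbf x_t)-f(\mathbf x_{t+1})+\eta_tr\big]+\eta_tr.$$

By (4.1), the bracket is always nonnegative, and it is at least $2\eta r$ when $\|\mathbf h_t\|=r$. If instead $\|\mathbf h_t\|<r$ and $\|\nabla f(\mathbf x_{t+1})\|>\epsilon$, then (4.2) forces $\eta_t>\eta$. This proves the claim.

Sum over $t<K$, take expectations, and divide by $\eta rK$. The failure probability is at most

$$\frac{\Delta_f}{\eta rK}+\frac1\kappa=\frac T{2K}+\frac1\kappa\le\frac3{2\kappa}=\frac1{32}.$$

The count in Appendix B.2, with horizon $\kappa T$, gives at most $n+7\kappa nT/m$ calls. By (B.3), this has the stated order. □
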